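\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\overline{F}_T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{Sharp Information Thresholds for Maximum Likelihood under Progressive Type-I Interval Censoring with Dependent Competing Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reliability acceptance sampling plans under progressive Type-I interval censoring rest on the asymptotic normality of the maximum likelihood estimator. Das, Roy and Pradhan established this property for competing risks under a fixed scheme. We allow the number of inspections, their times and the withdrawals to vary with the sample size $n$. For a general smooth model, normality holds once the information in the weakest direction, measured by Hellinger distance, is of larger order than $\sqrt n$. For the gamma frailty Weibull model, the reliability estimate is asymptotically normal once the least eigenvalue of the Fisher information is of larger order than $(\log n)^2$, provided that the test duration is bounded and the rounding of withdrawals is negligible. Both thresholds are sharp. For equispaced schemes, and for schemes whose first inspection stays away from zero, we obtain necessary and sufficient conditions. The results include the boundary case of independent risks.
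\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Life tests are often inspected only intermittently, and some working units are withdrawn at each inspection. This is progressive Type-I interval censoring (henceforth, PIC-I), introduced by \citet{Agg}. A reliability acceptance sampling plan (henceforth, RASP) accepts a lot when the maximum likelihood estimator (henceforth, MLE) of the reliability exceeds a limit. Both this limit and the sample size $n$ are computed from a normal approximation.

For a single failure mode, the approximation was justified by \citet{BPS}, and by \citet{BP} for random removals. \citet[Theorem~2]{DRP} extended it to competing risks and built RASPs for a gamma frailty Weibull model. To our knowledge, these are the strongest results available for PIC-I data. They treat a fixed scheme, so that the information is of order $n$ in every direction. However, the scheme is chosen together with $n$, and it may involve many inspections, very early inspections or heavy withdrawals. Moreover, the rank condition of \citet{DRP} fails in their frailty model whenever there are two or more causes, as we show in Section~\ref{frail}.

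In this article, we determine how much information a scheme must carry for the approximation to be valid. There are three contributions. First, for a general competing risks model, information of larger order than $\sqrt n$ suffices, with any number of inspections and with data-dependent withdrawals. Second, for the reliability estimate in the frailty model, $\sqrt n$ can be replaced by $(\log n)^2$. Neither threshold can be lowered. Third, for $M$ inspections at spacing $h$ with withdrawal probability $p$, the reliability estimates are asymptotically normal if and only if
\[
n(1-p)^2\{h\min(M,1/p)\}^{3\gamma}\to\infty,
\]
where $\gamma$ is the Weibull shape parameter.

Several ideas come from other settings. The threshold $\sqrt n$ is the counterpart of the $n^{1/4}$ rate condition of \citet{AR} for minimum distance estimation, and \citet{PP} showed that asymptotically singular designs can lead to irregular limits. Divergence of the least eigenvalue is the classical condition for generalized linear models with natural link and bounded regressors \citep{FK}. The rank condition for a fixed multinomial model goes back to \citet{Birch}, and projection limits on the boundary to \citet{Cher} and \citet{SL}. Our first proof uses Le Cam's square-root expansion \citep[Theorem~7.2]{vdV}. The second uses the concavity of grouped location-scale likelihoods \citep{Bur,Pratt} and the standard localization by concavity \citep{HP}. The additional step is to bring the unknown frailty variance within reach of that argument, with constants free of the scheme.

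Section~\ref{gen} treats the general model and Section~\ref{frail} the frailty model. Section~\ref{plans} gives the consequences for sampling plans, and Section~\ref{con} concludes. The main proofs are in the appendices.

\section{General Framework}\label{gen}

\subsection{Model and Likelihood Function}

Each of $n$ independent units has a lifetime $T$ and fails from one of $J$ causes. Let $g(j,t\mid\theta)$ be the sub-density for cause $j$ and $\Fb(t\mid\theta)$ the reliability function, where $\theta\in\Theta\subset\R^s$. Put $L_0=0$, and let $L_1<\dots<L_M$ be the inspection times. Of the $N_i$ units entering $(L_{i-1},L_i]$, $D_{ij}$ fail there from cause $j$ and $D_{i0}$ survive. Then $R_i$ survivors are withdrawn, with $R_M=D_{M0}$. Write $D_{i+}=N_i-D_{i0}$. Given the past, $(D_{i0},\dots,D_{iJ})$ is multinomial with index $N_i$ and probabilities
\[
q_{ij}(\theta)=\frac{\int_{L_{i-1}}^{L_i}g(j,t\mid\theta)\,dt}{\Fb(L_{i-1}\mid\theta)}\quad(j\ge1),\qquad
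q_{i0}=1-q_i,\qquad q_i=\sum_{j\ge1}q_{ij}.
\]

The number $R_i$ may be any randomized function of the data observed so far that does not involve $\theta$. We call the withdrawals \emph{standard} if, for each $i<M$, either $R_i=\lfloor p_iD_{i0}\rfloor$ or $R_i$ is binomial$(D_{i0},p_i)$, with nonrandom $0\le p_i<1$. In that case, $m_n$ denotes the smaller of $\sqrt n$ and the number of inspections at which the first rule is used with $p_i>0$. Thus $m_n$ is bounded if $M$ is bounded or if the withdrawals are binomial.

\emph{The whole scheme and the true value $\theta^0$ may depend on $n$.} Unless otherwise indicated, functions and expectations are evaluated at $\theta^0$, and $j$ runs from $0$ to $J$. The log-likelihood ratio and the Fisher information matrix are
\[
\Lambda_n(\theta)=\sum_{i,j}D_{ij}\log\frac{q_{ij}(\theta)}{q_{ij}},\qquad
I_n=\sum_{i,j}E[N_i]\frac{\nabla q_{ij}\nabla q_{ij}^T}{q_{ij}}.
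\]
Let $\widehat\theta$ maximize $\Lambda_n$, and let $\lambda_n$ be the least eigenvalue of $I_n$. Define
\[
y_{ij}=I_n^{-1/2}\nabla\log q_{ij},\qquad Z_n=\sum_{i,j}D_{ij}y_{ij},\qquad
\sigma_n^2(t)=\nabla\Fb(t)^TI_n^{-1}\nabla\Fb(t).
\]
The two statements of interest are
\begin{align}
I_n^{1/2}(\widehat\theta-\theta^0)&\xrightarrow{d}N_s(0,\Id),\label{AN}\\
\{\Fb(t_0\mid\widehat\theta)-\Fb(t_0\mid\theta^0)\}/\sigma_n(t_0)&\xrightarrow{d}N(0,1).\label{RN}
\end{align}
The letters $c,C$ denote positive constants free of $n$ and of the scheme, and $A\asymp B$ means $cB\le A\le CB$.

\subsection{Asymptotic Properties of MLEs}

Put $a_{ij}=\sqrt{q_{ij}}$ and
\[
\mathcal H_n^2(\theta)=\sum_{i,j}E[N_i]\{a_{ij}(\theta)-a_{ij}(\theta^0)\}^2 .
\]
Let $\mu_n$ be the largest $\mu\le\lambda_n$ such that $4\mathcal H_n^2(\theta)\ge\mu|\theta-\theta^0|^2$ on $\Theta$. In the following conditions, $K$ is a constant.

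\medskip\noindent\textit{\textbf{Regularity Conditions}}
\begin{enumerate}[I.]
\item $\Theta$ is compact and convex, with nonempty interior. Each $a_{ij}$ is positive and twice continuously differentiable. There are numbers $B_{ij}$ with $\sum_{i,j}B_{ij}^2\le K$ that bound $|\nabla a_{ij}|$, $|\nabla a_{ij}|^2/a_{ij}$, $|\nabla^2a_{ij}|$ and the Lipschitz constant of $\nabla^2a_{ij}$ on $\Theta$.
\item $\Var(N_i)\le Kn$ for all $i$.
\end{enumerate}

The first two lemmas show that these conditions place almost no restriction on the scheme. The third gives the limit of the score.

\begin{lemma}\label{lw}
For standard withdrawals, $\Var(N_i)\le n$ and $\sd(N_i)\le\sqrt{E[N_i]}+m_n$. If the first rule is used $m$ times with $p_i>0$, then
\[
0\le E[N_i]-n\Fb(L_{i-1})\prod_{l<i}(1-p_l)\le m .
\]
\end{lemma}

\begin{lemma}\label{ld}
Let $\Theta$ be as in Condition I, and let $\inf_\theta\Fb(\tau\mid\theta)>0$. Suppose that $g$ is positive and three times continuously differentiable in $\theta$. Suppose also that $g\,|\partial g/g|^6\le\bar g(t)$ for every partial derivative $\partial$ in $\theta$ of order $0$ to $3$, where $\int_0^\tau\bar g<\infty$. Then Condition I holds, with one $K$, for all schemes with $L_M\le\tau$.
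\end{lemma}

\begin{lemma}\label{ls}
Suppose that
\[
\sum_{i,j}\sd(N_i)q_{ij}|y_{ij}|^2+\sum_{i,j}E[N_i]q_{ij}|y_{ij}|^4\to0 .
\]
Then $Z_n\xrightarrow{d}N_s(0,\Id)$, $\sum D_{ij}y_{ij}y_{ij}^T\xrightarrow{P}\Id$ and $\max\{|y_{ij}|:D_{ij}>0\}\xrightarrow{P}0$.
\end{lemma}

The three lemmas are proved in \ref{appL}.

\begin{theorem}\label{th1}
Suppose that Conditions I and II hold and that $\mu_n/\sqrt n\to\infty$.
\begin{enumerate}[(I)]
\item We have $|\widehat\theta-\theta^0|=O_P(\lambda_n^{-1/2})$, $Z_n\xrightarrow{d}N_s(0,\Id)$ and
\[
I_n^{1/2}(\widehat\theta-\theta^0)=\Pi_n(Z_n)+o_P(1),
\]
where $\Pi_n$ is the Euclidean projection onto $I_n^{1/2}(\Theta-\theta^0)$.
\item If $\theta^0$ stays away from the boundary of $\Theta$, then \eqref{AN} holds. If, in addition, $\nabla\Fb(t_0\mid\cdot)$ is Lipschitz and $|\nabla\Fb(t_0\mid\theta^0)|\ge c$, then \eqref{RN} holds.
\end{enumerate}
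\end{theorem}
\begin{proof}See \ref{app1}.\end{proof}

Theorem~\ref{th1} contains Theorem~2 of \citet{DRP}, whose proof concerns a consistent root of the likelihood equations. Indeed, take a fixed scheme satisfying their conditions, and let $\Theta$ be a small cube centred at $\theta^0$. Condition I holds, and $E[N_i]\asymp n$. Hence $\mu_n\asymp n$ as soon as the vectors $\nabla q_{ij}$ span $\R^s$, which is also necessary for $I_n$ to be invertible. Their Condition VII(b) asks for more, namely that the vectors $\nabla q_i$ alone span $\R^s$. If the $q_{ij}$ also determine $\theta$, compactness gives $\mu_n\asymp n$ on any $\Theta$ satisfying Condition I.

\section{Frailty Model}\label{frail}

In the model of \citet{DRP}, the potential failure times are Weibull with scales $\eta_1,\dots,\eta_J$ and shape $\gamma$, and they share a gamma frailty of variance $\nu$. Put $e^\kappa=\sum_j\eta_j^{-\gamma}$ and $w_j=e^{-\kappa}\eta_j^{-\gamma}$. The cause is independent of $T$ and equals $j$ with probability $w_j$. With $\vt=(\kappa,\gamma,\nu)$,
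\[
\Fb(t\mid\vt)=e^{-H(t\mid\vt)},\qquad H(t\mid\vt)=\Psi_\nu(\kappa+\gamma\log t),\qquad \Psi_\nu(z)=\frac{\log(1+\nu e^z)}{\nu}.
\]
Expressions at $\nu=0$, the case of independent risks, are defined by continuity.

The $q_i$ depend only on $\vt$. Their gradients therefore span at most three dimensions, whereas $s=J+2$. Thus Condition VII(b) of \citet{DRP} fails for every scheme when $J\ge2$. On the other hand, the values of $\Fb$ at any three times determine $\vt$ and have linearly independent gradients, as shown after \eqref{rep} below. Hence Theorem~\ref{th1} applies to every fixed scheme with standard withdrawals and $M\ge3$, whatever $J$ is.

We now go far below the threshold $\sqrt n$. The likelihood is the product of $\prod_{j\ge1} w_j^{\sum_iD_{ij}}$ and a function of $\vt$. The $w_j$ are therefore estimated by the observed proportions of the causes, and they do not affect the reliability estimate. For the rest of this section, $\Lambda_n,I_n,Z_n,\lambda_n$ refer to $\vt$, and the likelihood is maximized over $\R\times(0,\infty)\times[0,\bar\nu]$, with $\bar\nu>0$ fixed. Define
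\[
\sigma_\gamma^2=(I_n^{-1})_{22},\qquad \ell_n=1+|\log\max(L_1,1/n)| .
\]
Let $Z_n^*$ be the projection of $Z_n$ onto $I_n^{1/2}(\R^2\times[-\nu^0,\bar\nu-\nu^0])$.

\begin{theorem}\label{th2}
Consider any schemes with standard withdrawals, $M\ge3$ and $L_M\le\tau$, where $\tau$ is fixed. Let $\vt^0$ stay in a compact subset of the parameter space.
\begin{enumerate}[(I)]
\item Suppose that
\begin{equation}\label{cond}
\lambda_n\to\infty,\qquad \ell_n\sigma_\gamma\to0,\qquad m_n=o(\lambda_n).
\end{equation}
Then the MLE exists with probability tending to one, $|\widehat\vt-\vt^0|=O_P(\lambda_n^{-1/2})$ and $Z_n\xrightarrow{d}N_3(0,\Id)$. Uniformly for $t_0$ in compact subsets of $(0,\infty)$,
\begin{align*}
\Fb(t_0\mid\widehat\vt)-\Fb(t_0\mid\vt^0)&=\nabla\Fb(t_0)^TI_n^{-1/2}Z_n^*+o_P(\sigma_n(t_0)),\\
\widehat\nu-\nu^0&=(0,0,1)I_n^{-1/2}\{Z_n^*+o_P(1)\},\\
2\Lambda_n(\widehat\vt)&=|Z_n^*|^2+o_P(1).
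\end{align*}
In particular, if $\nu^0$ stays away from $0$ and $\bar\nu$, then \eqref{RN} holds for every $t_0>0$.
\item Let $\vt^0$ be fixed, with $\nu^0<\bar\nu$. If $\lambda_n\not\to\infty$, then no estimator is uniformly consistent on any neighbourhood of $\vt^0$, and \eqref{RN} holds for at most two values of $t_0$.
\end{enumerate}
\end{theorem}
\begin{proof}See \ref{app2}.\end{proof}

Since $\sigma_\gamma^2\le1/\lambda_n$, the first two conditions in \eqref{cond} hold whenever
\[
\lambda_n/(\log n)^2\to\infty .
\]
The limit of $2\Lambda_n(\widehat\vt)$ is $\chi^2_3$ for a fixed interior $\nu^0$. For independent risks, it is the equal mixture of $\chi^2_2$ and $\chi^2_3$. The next result shows that no constant multiple of either threshold is enough.

\begin{theorem}\label{th3}
Consider the frailty model with $J=1$ and $\vt^0=(0,1,\nu^0)$, where $0<\nu^0<\bar\nu$. For every $A>0$, there are three-point schemes with standard withdrawals and $L_3\le3$ of each of the following kinds.
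\begin{enumerate}[(I)]
\item Conditions I and II hold on a cube $\Theta$ centred at $\vt^0$, and $\mu_n\ge A\sqrt n$ for large $n$, but \eqref{AN} fails.
\item There are no intermediate withdrawals, and $\lambda_n\ge A(\log n)^2$ for large $n$, but no estimator is consistent both at $\vt^0$ and at a certain fixed $\vt^1\ne\vt^0$.
\end{enumerate}
\end{theorem}
\begin{proof}See \ref{app3}.\end{proof}

\section{Development of Sampling Plans}\label{plans}

The RASPs of \citet{DRP} use equispaced schemes, with $L_i=ih$ and $p_i=p$. For these schemes, the necessary and the sufficient conditions of Theorem~\ref{th2} coincide. Here $M$, $h$ and $p$ may all vary with $n$.

\begin{theorem}\label{th4}
In the setting of Theorem~\ref{th2}, let $\vt^0$ be fixed with $0<\nu^0<\bar\nu$, and let $m_n$ be bounded.
\begin{enumerate}[(I)]
\item If $L_1$ stays away from zero, then \eqref{RN} holds for every $t_0>0$ if and only if $\lambda_n\to\infty$.
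\item For equispaced schemes, \eqref{RN} holds for every $t_0>0$ if and only if
\[
K_n=n(1-p)^2\{h\min(M,1/p)\}^{3\gamma^0}\to\infty .
\]
In that case, $\lambda_n\asymp K_n$.
\end{enumerate}
\end{theorem}
\begin{proof}See \ref{app4}.\end{proof}

Now consider acceptable and rejectable parameter values, which may depend on $n$. Let $\pi_0>\pi_1$ be their reliabilities at $t_0$, and $\sigma_0,\sigma_1$ the corresponding values of $\sigma_n(t_0)$. Let $z_\alpha,z_\beta$ be the upper normal quantiles for nominal risks $\alpha,\beta<1/2$. The plan of \citet{DRP} accepts the lot if the estimated reliability exceeds
\[
\pi_c=\frac{\pi_0z_\beta\sigma_1+\pi_1z_\alpha\sigma_0}{z_\alpha\sigma_0+z_\beta\sigma_1}.
\]
Its sample size equation is $\pi_0-\pi_1=z_\alpha\sigma_0+z_\beta\sigma_1$.

\begin{corollary}
Suppose that this equation holds up to a factor $1+o(1)$. If both parameter sequences satisfy the conditions for \eqref{RN} in Theorem~\ref{th1} or Theorem~\ref{th2}, then the producer's and consumer's risks tend to $\alpha$ and $\beta$.
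\end{corollary}
\begin{proof}
We have $(\pi_0-\pi_c)/\sigma_0\to z_\alpha$ and $(\pi_c-\pi_1)/\sigma_1\to z_\beta$. Apply \eqref{RN} along each sequence.
\end{proof}

\section{Conclusion}\label{con}

The normal approximation behind RASPs does not require a fixed scheme or information of order $n$. The sharp threshold is $\sqrt n$ for the parameter of a general smooth model, and $(\log n)^2$ for the reliability in the frailty model. Three inspections suffice in that model for any number of causes. Our results give no rate for the approximation, and Theorem~\ref{th2} assumes bounds on the test duration and the frailty variance. An exact criterion for unequally spaced schemes with $L_1\to0$ and $\lambda_n=O((\log n)^2)$ also remains open.

\appendix

\section{Proofs of Lemmas \ref{lw}--\ref{ls}}\label{appL}

\begin{proof}[Proof of Lemma~\ref{lw}]
The count $N_i$ arises from $n$ through steps $X\mapsto X'$ of two kinds. Binomial thinning with retention probability $r$ gives
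\[
E[X']=rE[X],\qquad \Var(X')=r^2\Var(X)+r(1-r)E[X].
\]
The first withdrawal rule gives $X'=\lceil rX\rceil$ with $r=1-p_i$, a map that is 1-Lipschitz on the integers. Neither step increases $\Var(X)+E[X]$, so $\Var(N_i)\le n$.

Thinning preserves the inequality $\sd(X)\le\sqrt{E[X]}+m$. Since $0\le\lceil rX\rceil-rX<1$, a rounding step preserves it with $m+1$ in place of $m$, and adds between $0$ and $1$ to $rE[X]$. The remaining claims follow by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ld}]
Let $P_{ij}(\theta)$ and $\bar P_i$ be the integrals of $g(j,\cdot\mid\theta)$ and $\bar g$ over the $i$th interval. By Jensen's inequality, $|\partial P_{ij}|/P_{ij}\le(\bar P_i/P_{ij})^{1/6}$ for derivatives of order $0$ to $3$. Each derivative of $\sqrt{P_{ij}}$ up to order three equals $\sqrt{P_{ij}}$ times a polynomial of degree at most three in these ratios. So does $|\nabla\sqrt{P_{ij}}|^2/\sqrt{P_{ij}}$. All are therefore bounded by $C\bar P_i^{1/2}$.

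The function $\Fb(L_{i-1}\mid\theta)$ is bounded below and has bounded derivatives, so we may take $B_{ij}=C\bar P_i^{1/2}$ for $j\ge1$. Finally, $q_{i0}$ is bounded below, and its derivatives of order $1$ to $3$ are $O(\bar P_i)$. Thus we may take $B_{i0}=C\bar P_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ls}]
Reveal the outcomes one interval at a time, and one unit at a time within an interval. Since $\sum_jq_{ij}y_{ij}=0$, $Z_n$ is a sum of martingale differences. Its conditional covariance $V_n=\sum N_iq_{ij}y_{ij}y_{ij}^T$ has mean $\Id$, and $E|V_n-\Id|$ is bounded by the first sum in the hypothesis. The second sum is the sum of the fourth moments of the increments. These are the variance and Lyapunov conditions of the martingale central limit theorem \citep[Chapter~3]{HH}. The second sum also bounds $E\max_{D_{ij}>0}|y_{ij}|^4$ and the variance of each entry of the martingale $\sum D_{ij}y_{ij}y_{ij}^T-V_n$.
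\end{proof}

\section{Proof of Theorem \ref{th1}}\label{app1}

The two sums in Lemma~\ref{ls} are $O(\sqrt n/\mu_n)$ and $O(n/\mu_n^2)$, so that lemma applies. Write
\[
\delta=\theta-\theta^0,\qquad r_{ij}(\theta)=a_{ij}(\theta)/a_{ij}-1,\qquad W(f)=\sum_{i,j}(D_{ij}-N_iq_{ij})f_{ij}.
\]

\emph{Step 1: a uniform bound.} Let $f(\theta)$ be any second partial derivative of $r(\theta)$. We claim that $\sup_\theta|W(f(\theta))|=O_P(\sqrt n)$. At $\theta^0$, the variance is at most $Kn$.

For the increments, we use the self-normalization argument of \citet{BT}. Since $e^{x-x^2/2}\le1+x+x^2/2$, every centred variable $X$ satisfies $E\exp\{X-(X^2+E[X^2])/2\}\le1$. For the martingale $W(f(\theta)-f(\theta'))$, the squared increments and their conditional means add up to at most $|\theta-\theta'|^2S_n$, where
\[
S_n=\sum_{i,j}(2D_{ij}+3N_iq_{ij})B_{ij}^2/q_{ij},\qquad E[S_n]\le5Kn .
\]
Applying the inequality successively to a multiple of each increment, and optimizing the multiple, gives
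\[
P\{|W(f(\theta))-W(f(\theta'))|>x,\ S_n\le An\}\le2\exp\{-x^2/(2An|\theta-\theta'|^2)\}.
\]
Thus $1\{S_n\le An\}W(f(\theta))/\sqrt{An}$ is a continuous sub-Gaussian process on a bounded subset of $\R^s$. By Dudley's entropy bound \citep[Corollary~2.2.8]{vW}, its expected oscillation is at most $C$. Since $P(S_n>An)\le5K/A$, the claim follows.

\emph{Step 2: localization.} We have $2\sum_jq_{ij}r_{ij}=-\sum_j\{a_{ij}(\theta)-a_{ij}\}^2$. By Condition II, $\sum_{i,j}|N_i-E[N_i]|B_{ij}^2=O_P(\sqrt n)$. A Taylor expansion of $W(r(\theta))$ and Step 1 now give, uniformly on $\Theta$,
\begin{equation}\label{lin}
2\sum D_{ij}r_{ij}(\theta)=\delta^TI_n^{1/2}Z_n-\mathcal H_n^2(\theta)+O_P(\sqrt n)|\delta|^2 .
\end{equation}
A Taylor expansion of the $a_{ij}$ gives
\[
\bigl|2\mathcal H_n(\theta)-|I_n^{1/2}\delta|\bigr|\le C\sqrt n|\delta|^2 .
\]
Also, $\sqrt n|\delta|^2\le4(\sqrt n/\mu_n)\mathcal H_n^2(\theta)$. Since $\Lambda_n=2\sum D_{ij}\log(1+r_{ij})$ is at most the left side of \eqref{lin},
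\[
0\le\Lambda_n(\widehat\theta)\le2|Z_n|\mathcal H_n(\widehat\theta)-\{1-o_P(1)\}\mathcal H_n^2(\widehat\theta).
\]
Hence $\mathcal H_n(\widehat\theta)$ and $\widehat v=I_n^{1/2}(\widehat\theta-\theta^0)$ are $O_P(1)$.

\emph{Step 3: expansion.} Let $v=I_n^{1/2}\delta$ range over a bounded set, so that $|\delta|^2\le C/\mu_n$. Then $|r_{ij}-v^Ty_{ij}/2|\le|\delta|^2B_{ij}/a_{ij}$, and so
\[
\sup_v\sum D_{ij}(r_{ij}-v^Ty_{ij}/2)^2=O_P(n/\mu_n^2)=o_P(1).
\]
By Lemma~\ref{ls}, $\sum D_{ij}r_{ij}^2=|v|^2/4+o_P(1)$ and $\max_{D_{ij}>0}|r_{ij}|=o_P(1)$, uniformly in $v$. Expanding the logarithm and using \eqref{lin}, we obtain, uniformly,
\begin{equation}\label{lan}
\Lambda_n=v^TZ_n-|v|^2/2+o_P(1).
\end{equation}
Let $v^*=\Pi_n(Z_n)$, so that $|v^*|\le|Z_n|$. Convexity of $\Theta$, maximality of $\widehat\theta$ and \eqref{lan} yield
\begin{equation}\label{proj}
|\widehat v-v^*|^2\le|Z_n-\widehat v|^2-|Z_n-v^*|^2\le o_P(1).
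\end{equation}
This proves (I).

In (II), $I_n^{1/2}(\Theta-\theta^0)$ contains a ball about zero of radius $c\sqrt{\lambda_n}$. Thus $v^*=Z_n$ with probability tending to one. Finally, the error in linearizing $\Fb(t_0\mid\widehat\theta)$ is $O_P(1/\mu_n)=o_P(n^{-1/2})$, while $I_n\le4Kn\,\Id$ gives $\sigma_n(t_0)\ge c/\sqrt n$. \qed

\section{Proof of Theorem \ref{th2}}\label{app2}

Replace $t$ by $e^{\kappa^0}t^{\gamma^0}$. This changes $(\kappa,\gamma)$ linearly, with $\gamma$ replaced by $\gamma/\gamma^0$. It alters $\lambda_n$, $\sigma_\gamma$ and $\ell_n$ only by bounded factors. We may therefore assume that $\vt^0=(0,1,\nu^0)$. Enlarge $\tau$ so that $\tau\ge1$ and $t_0\le\tau$. Write
\[
x=\log t,\qquad x_i=\log L_i,\qquad x^+=\log\tau,\qquad H_0=\Psi_{\nu^0}(x),\qquad \delta=\vt-\vt^0.
\]
Primes on functions of $x$ denote derivatives in $x$.

Define $z_\nu=\Psi_\nu^{-1}(H_0)=\log\{(e^{\nu H_0}-1)/\nu\}$ and $k_\nu=(z_\nu-x)/(\nu-\nu^0)$, extended by continuity to $\nu=\nu^0$. Then
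\begin{equation}\label{rep}
H(t\mid\vt)=\Psi_\nu(z_\nu+U_\vt),\qquad U_\vt=\delta_1+\delta_2x-\delta_3k_\nu,\qquad \nabla H=tY_{\nu^0}(1,x,-k_{\nu^0})^T,
\end{equation}
where $Y_\nu=\Psi_\nu'(z_\nu)/t=(1-e^{-\nu H_0})/(\nu t)$. Both $Y_\nu$ and $k_\nu$ are smooth in $(t,\nu,\nu^0)\in[0,\infty)^3$, with $Y_\nu>0$ and $k_\nu=t/2+O(t^2)$. Moreover, $z_\nu'=Y_{\nu^0}/Y_\nu$ and
\[
z_\nu''=z_\nu'\,tY_{\nu^0}\left\{\frac{\nu^0}{e^{\nu^0H_0}-1}-\frac{\nu}{e^{\nu H_0}-1}\right\}.
\]
The function $w/(e^w-1)$ has a negative derivative on $[0,\infty)$, so $k_\nu''>0$. A nontrivial combination of $1,x,k_\nu$ therefore has at most two zeros. This proves the claim about three inspection times in Section~\ref{frail}.

By compactness, $k_\nu$, $k_\nu'$ and $k_\nu''$ are all $\asymp e^x$ for $x\le x^++1$, and all their derivatives in $(x,\nu)$ are $O(e^x)$ there. Beyond $x^++1$, we redefine $k_\nu$ as the $C^2$ extension with $e^{-x}k_\nu''$ constant.

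For a function $v$ of $x$, let $\Delta_i(tv)$ be the increment of $tv$ over $(L_{i-1},L_i]$, with $tv=0$ at $t=0$. Set
\[
\bar v_i=\frac{\Delta_i(tv)}{L_i-L_{i-1}},\qquad [v]^2=\sum_iE[N_i](L_i-L_{i-1})\bar v_i^2 .
\]
For the functions used below, $\bar v_i$ is the average in $t$ of $v+v'$ over the $i$th interval. In particular, the numbers $\bar x_i$, which correspond to $v=x$, are strictly increasing. Hence $[\cdot]$ is a Euclidean norm on the affine functions of $x$.

Let $|f|_*$ be the sum of the supremum of $|f|$ and the Lipschitz constant of $f$ in $x$. Call $k\in C^2(\R)$ \emph{admissible} if $e^{-x}k''\ge c$ and $|e^{-x}k''|_*\le C$. Both $e^x$ and $k_\nu$ are admissible. Let $\psi_k$ be $k$ minus its $[\cdot]$-orthogonal projection on the affine functions. Since $M\ge3$, we have $[\psi_k]>0$.

\begin{lemma}\label{geo}
Let $k$ be admissible.
\begin{enumerate}[(i)]
\item For all $f$ and $v$, $[fv]\le2|f|_*[v]$.
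\item The function $\psi_k$ has two zeros $\zeta_1\le\zeta_2$, counted with multiplicity. For $k=e^x$, we have $\zeta_2\le x^++1$.
\item Let $a_G$ be the affine (Hermite) interpolant of $G\in C^2(\R)$ at $\zeta_1,\zeta_2$. Then $G=a_G+f_G\psi_k$, where $f_G$ is linear in $G$ and $|f_G|_*\le C|e^{-x}G''|_*$. If $G$ is admissible, then $f_G\ge c$ and $[\psi_G]\asymp[\psi_k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\varphi=tv$. Then $\Delta_i(f\varphi)=f(x_i)\Delta_i\varphi+\varphi(L_{i-1})\Delta_if$, where the last term is absent for $i=1$. By the Cauchy--Schwarz inequality,
\[
\frac{(\Delta_if)^2}{L_i-L_{i-1}}\le\operatorname{Lip}(f)^2\int_{L_{i-1}}^{L_i}t^{-2}\,dt .
\]
Let $\chi(t)=\sqrt{E[N_i]}\,|\bar v_i|$ on the $i$th interval, and $\chi=0$ beyond $L_M$. As $E[N_i]$ is nonincreasing, $\sqrt{E[N_i]}\,|\varphi(L_{i-1})|\le\int_0^t\chi$ for $t$ in the $i$th interval. Hardy's inequality $\int(t^{-1}\int_0^t\chi)^2dt\le4\int\chi^2=4[v]^2$ completes the proof.

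(ii) The function $\psi=\psi_k$ is strictly convex and tends to $\infty$ as $x\to\infty$. With $N_{M+1}=0$, orthogonality to $1$ reads
\[
\sum_iE[N_i-N_{i+1}]L_i\psi(x_i)=0,
\]
so $\psi(x_i)\le0$ for some $i$. If $\psi$ were nondecreasing, then $\psi+\psi'$ would be strictly increasing. The sequences $\bar\psi_i$ and $\bar x_i$ would then have positive weighted covariance, contrary to orthogonality. Hence $\psi\to\infty$ as $x\to-\infty$, and there are two zeros, with $\zeta_1\le x^+$.

Now let $k=e^x$, and suppose that $\zeta_2>x^++1$. Then $(\psi+\psi')(x^+)\le\psi(x^++1)<0$. Since $\psi+\psi'$ is strictly convex, it changes sign on $(-\infty,x^+]$ at most once, from positive to negative. Thus, for some $l$, we have $\bar\psi_i(\bar x_i-\bar x_l)<0$ for all $i\ne l$. This again contradicts orthogonality.

(iii) By Newton's interpolation formula, $f_G$ is the ratio of the second divided differences of $G$ and $k$ at $\zeta_1,\zeta_2,x$. The Hermite--Genocchi formula gives
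\[
f_G(x)=\frac{\int G''(r_1\zeta_1+r_2\zeta_2+r_3x)\,dr}{\int k''(r_1\zeta_1+r_2\zeta_2+r_3x)\,dr},
\]
with integrals over the unit simplex. Let $\mathcal E(x)$ be the same integral of the exponential function. The denominator is $\asymp\mathcal E$, with derivative $O(\mathcal E)$. The numerator and its derivative are bounded by $C|e^{-x}G''|_*\mathcal E$. For admissible $G$, the numerator is at least $c\mathcal E$. This gives the bounds on $f_G$.

Finally, $[\psi_G]\le[G-a_G]\le C[\psi_k]$ by (i), and the roles of $G$ and $k$ can be exchanged.
\end{proof}

\emph{Step 1: coordinates.} From now on, $\psi,\zeta_1,\zeta_2$ refer to $k=e^x$. Write $k_\nu=\alpha_\nu+f_\nu\psi$ as in (iii), with $\alpha_\nu$ affine. Then $f_\nu\ge c$, and $f_\nu$ and its $\nu$-derivatives are bounded in $|\cdot|_*$.

Let $S\le e^{\zeta_2}$ be the slope of the interpolant of $e^x$. The slope of $\alpha_\nu$ is $\asymp S$, and its $\nu$-derivatives are $O(S)$. The intercept and its $\nu$-derivatives are $O(e^{\zeta_2}(1+|\zeta_2|))=O(1)$.

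Choose affine functions $a_1,a_2$ that are orthonormal for $[\cdot]$. For $b\in\R^3$, define
\[
u_{\nu,b}=b_1a_1+b_2a_2-b_3f_\nu\psi/[\psi].
\]
By Lemma~\ref{geo}, $[u_{\nu,b}]\ge|b_3|[\psi_{k_\nu}]/[\psi]\ge c|b_3|$, and the last term has norm at most $C|b_3|$. Therefore
\begin{equation}\label{iso}
[Y_\nu u_{\nu,b}]\asymp[u_{\nu,b}]\asymp|b|\qquad(0\le\nu\le\bar\nu).
\end{equation}
For each $\vt$, we have $U_\vt=u_{\nu,b}$ for a unique $b=b(\vt)$, and $b_3=\delta_3[\psi]$.

For a function $v$, put $v_i=\Delta_i(tv)/q_i$ and
\[
W(v)=\sum_i(D_{i+}-N_iq_i)v_i,\qquad Q(v)=\sum_iD_{i+}(1-q_i)v_i^2,\qquad \|v\|^2=E[Q(v)]=E[W(v)^2].
\]
Since $q_i\asymp L_i-L_{i-1}$ and $1-q_i\ge c$, we have $\|v\|\asymp[v]$. If $tv=d^T\nabla H$, then $W(v)=d^TI_n^{1/2}Z_n$ and $\|v\|^2=d^TI_nd$.

Let $|a|$ denote the length of the coefficient vector of an affine function $a$. The maxima of $|d|$ and $|d_2|$ subject to $d^TI_nd\le1$ are $\lambda_n^{-1/2}$ and $\sigma_\gamma$. Hence \eqref{rep} and \eqref{iso} at $\nu^0$ give
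\begin{equation}\label{sizes}
\lambda_n^{-1/2}\asymp|a_1|+|a_2|+1/[\psi],\qquad \sigma_\gamma\asymp|a_1'|+|a_2'|+S/[\psi].
\end{equation}

\emph{Step 2: linearization.} Assume \eqref{cond} in Steps 2--5. Put $t_*=\max(L_1,1/n)$, $x_*=\log t_*$ and $\eps_n=\lambda_n^{-1/2}+\ell_n\sigma_\gamma\to0$. Fix $R$, on which constants may now depend, and let $(\nu,b)$ range over the box $\mathcal B=[0,\bar\nu]\times[-R,R]^3$. A \emph{parameter derivative} means a partial derivative in $(\nu,b)$ of order $0$ to $5$.

Use $f_\nu\psi=k_\nu-\alpha_\nu$ and \eqref{sizes}. For $x\le x^+$, every parameter derivative $\tilde u$ of $u=u_{\nu,b}$ satisfies
\begin{equation}\label{ub}
[\tilde u]\le C,\qquad |\tilde u|+|\tilde u'|\le C\min\bigl\{\eps_n(1+(x_*-x)_+),\ \lambda_n^{-1/2}(1+|x|)\bigr\}.
\end{equation}
For large $n$, the functions $z_\nu+ru$, $0\le r\le1$, are therefore increasing and uniformly bounded above. Taylor's formula gives
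\[
\Psi_\nu(z_\nu+u)-H_0=t(Y_\nu u+\rho),\qquad \rho=u^2\Gamma,\qquad \Gamma=e^{-x}\int_0^1(1-r)\Psi_\nu''(z_\nu+ru)\,dr .
\]
The partial derivatives of $\Psi_\nu(z)$ are $O(e^z)$ for $z$ bounded above. Hence $\Gamma$ and its partial derivatives in $(\nu,x,u)$ are $O(e^{|u|})$.

Each parameter derivative of $\rho$ is thus a finite sum of terms $\tilde uf$, where $|f|+|f'|\le C\eps_n(1+t_*/t)^{1/16}$. Let $f_*(x)=f(\max(x,x_*))$. Lemma~\ref{geo}(i) gives $[\tilde uf_*]\le C\eps_n$. The function $\tilde u(f-f_*)$ vanishes for $t\ge t_*$. Its norm is zero if $t_*=L_1$. Otherwise $t_*=1/n$, and its squared norm is at most
\[
Cn\eps_n^2\int_0^{t_*}(1+t_*/t)^{1/4}dt\le C\eps_n^2 .
\]
Consequently, every parameter derivative of $\rho$ has norm $O(\eps_n)$. By \eqref{ub}, every parameter derivative $v$ of $Y_\nu u$ or of $\rho$ also satisfies
\begin{equation}\label{reg}
\|v\|\le C,\qquad \left|\frac{d(tv)}{dt}\right|\le C\min\bigl\{\eps_n(1+t_*/t)^{1/8},\ \lambda_n^{-1/2}t^{-1/8}\bigr\}.
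\end{equation}

\emph{Step 3: uniform expansion.} Let $v$ satisfy \eqref{reg}. Then $|v_i|\le C\eps_n(1+t_*/L_i)^{1/8}$ and $\sum_iq_iv_i^2\le C/\lambda_n$. Intervals with $L_i<t_*$ exist only if $t_*=1/n$. Treating these by Jensen's inequality, we get
\begin{equation}\label{four}
\sum_iE[N_i]q_iv_i^4\le C\eps_n^2\|v\|^2+Cn\eps_n^4\int_0^{1/n}\Bigl(1+\frac1{nt}\Bigr)^{1/2}dt\to0 .
\end{equation}
Lemma~\ref{lw} and the Cauchy--Schwarz inequality give
\begin{equation}\label{stab}
\sum_i\sd(N_i)q_iv_i^2\le C(\lambda_n^{-1/2}+m_n/\lambda_n)\to0 .
\end{equation}
The coordinates of $I_n^{-1/2}\nabla H/t$ have the form $Y_{\nu^0}u_{\nu^0,b}$ with $b$ bounded. Thus \eqref{four} and \eqref{stab} verify the hypothesis of Lemma~\ref{ls}, and $Z_n\xrightarrow{d}N_3(0,\Id)$. Splitting $D_{i+}-E[D_{i+}]$ into $D_{i+}-N_iq_i$ and $(N_i-E[N_i])q_i$, they also give $E\bigl|Q(v)-\|v\|^2\bigr|\to0$, uniformly over \eqref{reg}. By polarization, the same holds for the associated bilinear forms.

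For a smooth function $X$ on $\mathcal B$, the fundamental theorem of calculus gives $\sup|X|\le C\sum_\partial\int_{\mathcal B}|\partial X|$. The sum is over derivatives of order at most one in each of the four variables. Taking expectations, we obtain, uniformly on $\mathcal B$,
\begin{equation}\label{unif}
\begin{gathered}
|W(Y_\nu u)|+|\partial_\nu W(Y_\nu u)|=O_P(1),\qquad W(\rho)=o_P(1),\\
Q(Y_\nu u+\rho)=\|Y_\nu u\|^2+o_P(1).
\end{gathered}
\end{equation}

Let $\Lambda(\nu,u)$ be the log-likelihood ratio of the cumulative hazard $\Psi_\nu(z_\nu+u)$ against $H_0$. Thus $\Lambda(\nu,0)=0$ and $\Lambda(\nu,U_\vt)=\Lambda_n(\vt)$. As a function of its hazard increment $\omega$, the $i$th interval contributes
\[
D_{i+}\log(1-e^{-\omega})-(N_i-D_{i+})\omega .
\]
At $\omega=\Delta_iH_0$, the first two derivatives are $(D_{i+}-N_iq_i)/q_i$ and $-D_{i+}(1-q_i)/q_i^2$. The contribution is linear if $D_{i+}=0$.

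For $0<r<1$, the probability of a failure in some interval with $L_i<rt_*$ is at most $Cr$. Hence, for $v=Y_\nu u+\rho$, we have $\sup_{\mathcal B}\max_{D_{i+}>0}|v_i|=O_P(\eps_n)$. Taylor's formula gives $\Lambda(\nu,u)=W(v)-\{1+o_P(1)\}Q(v)/2$. By \eqref{unif}, uniformly on $\mathcal B$,
\begin{equation}\label{exp}
\Lambda(\nu,u_{\nu,b})=W(Y_\nu u_{\nu,b})-\tfrac12\|Y_\nu u_{\nu,b}\|^2+o_P(1).
\end{equation}

\emph{Step 4: localization.} Let $T_n=\sup_{\nu,|b|\le1}|W(Y_\nu u_{\nu,b})|=O_P(1)$. For $|b|=R$, \eqref{iso} bounds \eqref{exp} by $RT_n-cR^2+o_P(1)$, with $c$ free of $R$. For large $R$ and $n$, with probability arbitrarily close to one, we thus have $\Lambda(\nu,u_{\nu,b})<0$ for all $\nu$ and all $|b|=R$.

The likelihood can also be written as
\[
\prod_i\{\Fb(L_{i-1})-\Fb(L_i)\}^{D_{i+}}\Fb(L_i)^{R_i}.
\]
The distribution function $1-e^{-\Psi_\nu(z)}$ has the log-concave density $e^z(1+\nu e^z)^{-1-1/\nu}$. For a log-concave density, the log-probability of an interval or half-line is concave in its endpoints \citep{Bur,Pratt}. The function $z_\nu+rU_\vt=(1-r)z_\nu+r(\kappa+\gamma x)$ is increasing in $x$ for $0\le r\le1$. Hence $r\mapsto\Lambda(\nu,rU_\vt)$ is concave on $[0,1]$, and it vanishes at $0$.

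Suppose that $|b(\vt)|\ge R$. On the above event, this concave function is negative at $r=R/|b(\vt)|$, and hence at $r=1$. The remaining set $\{\vt:|b(\vt)|\le R\}$ is compact and lies within $O(\lambda_n^{-1/2})$ of $\vt^0$, by \eqref{sizes}. This proves existence, the rate, and $b(\widehat\vt)=O_P(1)$.

\emph{Step 5: the limits.} Define $d=d(\vt)$ by
\[
d_3=\delta_3,\qquad d_1+d_2x=\delta_1+\delta_2x-\delta_3(\alpha_\nu-\alpha_{\nu^0}).
\]
Then $tY_{\nu^0}u_{\nu^0,b(\vt)}=d^T\nabla H$, so $|I_n^{1/2}d|\asymp|b(\vt)|$. The range of $d$ lies in $\R^2\times[-\nu^0,\bar\nu-\nu^0]$ and contains all points of this set within a fixed distance of zero.

For bounded $b(\vt)$, we have $\nu-\nu^0\to0$. By \eqref{ub} and \eqref{unif}, we may replace $\nu$ by $\nu^0$ on the right side of \eqref{exp}. This gives \eqref{lan} with $v=I_n^{1/2}d(\vt)$. The argument in \eqref{proj} yields $I_n^{1/2}d(\widehat\vt)=Z_n^*+o_P(1)$. The expansions of $\widehat\nu$ and $\Lambda_n(\widehat\vt)$ follow.

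Let $\sigma_H(t)=\max\{|d^T\nabla H(t)|:d^TI_nd\le1\}=\sigma_n(t)/\Fb(t)$. Apply \eqref{iso} at $\nu^0$ to the three coordinate vectors $b$. Since $Y_{\nu^0},f_{\nu^0}\ge c$,
\[
t\{|a_1(x)|+|a_2(x)|+|\psi(x)|/[\psi]\}\le C\sigma_H(t).
\]
For bounded $b(\vt)$ and bounded $x$, it follows that
\[
|H(t\mid\vt)-H_0(t)-d^T\nabla H(t)|\le C\sigma_H(t)\{|\delta_3|+|U_\vt(x)|\}\le C\sigma_H(t)\lambda_n^{-1/2}.
\]
Since $\sigma_H(t)\to0$ and $\Fb=e^{-H}$, the expansion of the reliability follows. If $\nu^0$ stays away from $0$ and $\bar\nu$, then $Z_n^*=Z_n$ with probability tending to one. This proves (I).

\emph{Step 6: necessity.} Pass to a subsequence on which $\lambda_n$ is bounded. By \eqref{sizes}, either $[\psi]\le C$, or there is an affine $a$ with $|a|=1$, $a'\ge0$ and $[a]\le C$. Fix a small $\eps>0$. In the first case, choose $\vt_n$ with $\nu=\nu^0+\eps$ and
\[
U_{\vt_n}=\eps(\alpha_\nu-k_\nu)=-\eps f_\nu\psi .
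\]
In the second case, take $\nu=\nu^0$ and $U_{\vt_n}=\eps a$.

In both cases, $|\vt_n-\vt^0|\asymp\eps$, $[U_{\vt_n}]\le C\eps$ and $\delta_2\ge0$. The last property gives $U_{\vt_n}\le C$ on $x\le x^+$, and also $|U_{\vt_n}'|\le C$ there. Thus $f=e^{-x}\int_0^1\Psi_\nu'(z_\nu+rU_{\vt_n})\,dr$ satisfies $|f|_*\le C$ on this half-line. Now $H(t\mid\vt_n)-H_0=tv$ with $v=fU_{\vt_n}$, so $\|v\|\le C\eps$.

The probability of a failure in some interval with $|\Delta_i(tv)|>\Delta_iH_0/2$ is at most $C\|v\|^2$. Outside this event, $\Lambda_n(\vt_n)\ge W(v)-CQ(v)$. For small $\eps$, we conclude that $P\{\Lambda_n(\vt_n)<-1\}\le1/2$. Every event $\mathcal A$ then satisfies
\[
P_{\vt_n}(\mathcal A)\ge e^{-1}\{P_{\vt^0}(\mathcal A)-1/2\}.
\]
Take $\mathcal A$ to be the event that an estimator lies within $|\vt_n-\vt^0|/2$ of $\vt^0$. This rules out uniform consistency.

Finally, reliability estimates are bounded, so \eqref{RN} forces $\sigma_n(t_0)\to0$. The gradients of $\Fb$ at three distinct times span $\R^3$. Hence \eqref{RN} at three times forces $I_n^{-1}\to0$. \qed

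\section{Proof of Theorem \ref{th3}}\label{app3}

In both parts, $B$ is a sufficiently large constant.

\emph{Part (I).} Take $L_i=i$, $1-p_1=B/\sqrt n$ and $p_2=0$. Then $E[N_2]\asymp E[N_3]\asymp B\sqrt n$. Conditions I and II hold on a small cube. Since three times identify $\vt$, also to first order, $\mu_n\ge cB\sqrt n$ for large $n$, with $c$ free of $B$. Theorem~\ref{th2}(I) applies, and the MLE lies in the cube with probability tending to one.

Write $H_1=H(1\mid\vt)$. Then $\kappa=G(\nu,H_1)$, where $G(\nu,H_1)=\log\int_0^{H_1}e^{\nu r}dr$. Its partial derivatives satisfy $G_H>0$ and $G_{\nu\nu}>0$. The first interval gives $\sigma_H(1)\le C/\sqrt n$, and $I_n\le Cn\,\Id$ gives $\sigma_H(1)\ge c/\sqrt n$. The vector $d=(G_\nu,0,1)^T$ is orthogonal to $\nabla q_1$, so $d^TI_nd\le C\sqrt n$. Together with $\lambda_n\ge\mu_n$, this shows that $(I_n^{-1})_{33}\asymp n^{-1/2}$.

Expanding $G$ to second order and using Theorem~\ref{th2}, we obtain
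\[
X_n:=\frac{\nabla H_1^T(\widehat\vt-\vt^0)}{\sigma_H(1)}
=\frac{\widehat\kappa-G_\nu(\widehat\nu-\nu^0)}{G_H\sigma_H(1)}
=\xi_{1n}+c_n\xi_{2n}^2+o_P(1).
\]
Here $\xi_{1n}$ and $\xi_{2n}$ are inner products of $Z_n$ with unit vectors, and
\[
c_n=\frac{G_{\nu\nu}(I_n^{-1})_{33}}{2G_H\sigma_H(1)}\asymp1 .
\]
Hence $\liminf E[\arctan X_n]>0$. However, \eqref{AN} would imply $X_n\xrightarrow{d}N(0,1)$.

\emph{Part (II).} Take $L_1=B/n$, $L_2=1$ and $L_3=2$, with no intermediate withdrawals. For a unit vector $d$, put $u=d_1+d_2x-d_3k_{\nu^0}$. By the Cauchy--Schwarz inequality, $[u]^2\ge nL_iu(x_i)^2$ for each $i$. Since $k_{\nu^0}$ is strictly increasing, either $|u(x_2)|+|u(x_3)|\ge c$ or $|d_2|\ge c$. In the latter case, $|u(x_1)|\ge(c/2)\log n$ for large $n$. Thus $\lambda_n\ge cB(\log n)^2$ for large $n$, with $c$ free of $B$.

Choose $\nu^1\in(\nu^0,\bar\nu)$, and let $\kappa^1+\gamma^1x$ interpolate $z_{\nu^1}$ at $x_2,x_3$. Then $\gamma^1>1$, and $\vt^1$ has the same reliability as $\vt^0$ at $L_2$ and $L_3$. For large $n$, the likelihood ratio of one unit is at most $1$ for a failure in the first interval and at most $1+CB/n$ for a failure in the second. Otherwise, it equals $1$. Hence $P_{\vt^1}\le e^{CB}P_{\vt^0}$. An estimator that is consistent at $\vt^0$ therefore converges to $\vt^0$ under $\vt^1$ as well. \qed

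\section{Proof of Theorem \ref{th4}}\label{app4}

In part (I), $\ell_n$ is bounded, and the claim follows from Theorem~\ref{th2}.

For part (II), use the time scale of \ref{app2}, in which $L_i=L_1i^{\gamma^0}$ and $L_1\asymp h^{\gamma^0}$. Here $\gamma^0$ denotes the original shape parameter. The derivation of \eqref{sizes} applies equally with $e^x$ in place of $k_{\nu^0}$. Thus, for $u=d_1+d_2x+d_3e^x$,
\[
\lambda_n\asymp\min_{|d|=1}[u]^2,\qquad \sigma_\gamma\asymp\max\{|d_2|:[u]\le1\}.
\]

Put $r=\lfloor\min(M/3,1/p)\rfloor\ge1$ and $y=L_r$, so that $K_n\asymp n(1-p)^2y^3$. If $r\ge2$, then $p\le1/r\le1/2$. Hence Lemma~\ref{lw} gives $E[N_i]\ge cn(1-p)^2$ for all $i\le3r$, whatever $r$ is. By the Cauchy--Schwarz inequality, $[u]^2\ge E[N_i]L_iu(x_i)^2$. Using this at $i=r,2r,3r$, we get
\[
[u]^2\ge cn(1-p)^2y\{(d_1+d_2\log y)^2+d_2^2+d_3^2y^2\}.
\]
Since $y(1+|\log y|)\le C$, this gives $\lambda_n\ge cK_n$ and $\sigma_\gamma^2\le Cy^2/K_n$.

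For an upper bound, let $u$ be $e^x$ minus its affine interpolant at $x_1,x_2$. Then $|d|\ge1$, $\bar u_1=\bar u_2=0$, and $|\bar u_i|\le CL_i$ for $i\ge3$. As $m_n$ is bounded, Lemma~\ref{lw} gives
\[
\lambda_n\le Cn(1-p)^2L_1^3\sum_{i=3}^M(1-p)^{i-3}i^{3\gamma^0-1}+C\le C(K_n+1).
\]
Thus $\lambda_n\to\infty$ if and only if $K_n\to\infty$, and necessity follows from Theorem~\ref{th2}(II).

Finally, suppose that $K_n\to\infty$. If $r=1$, then $\ell_ny\le C$, so $\ell_n^2\sigma_\gamma^2\le C/K_n$. If $r\ge2$, then $K_n\asymp ny^3$, so $\ell_n^2\sigma_\gamma^2\le C(\log n)^2n^{-2/3}K_n^{-1/3}$. Both bounds tend to zero. Hence \eqref{cond} holds, and Theorem~\ref{th2}(I) gives sufficiency. \qed

\end{document}
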